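# The Accuracy of Prediction Markets with Costly, Conditionally Independent Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Vaughan showed that cost function based prediction markets are no-regret learners, and raised the question of why some mechanisms should forecast better than others. We answer it for risk-neutral Bayesian traders who share a prior over $N$ outcomes, trade once each, and pay for signals that are independent given the outcome. We judge a price by how much an analyst can improve a bounded decision by spending $c$ on further, adaptively chosen signals.

Our main theorem determines the worst case of this improvement up to a universal constant, at every positive price of every market with a differentiable, strictly convex penalty function. It is governed by a mean-square stability condition of the kind behind second-order regret bounds. Ordinary low regret is necessary but not sufficient.

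We then identify optimal markets for a uniform prior. For large $N$, the Logarithmic Market Scoring Rule guarantees accuracy $\epsilon$ with a subsidy within a factor $1+O(\epsilon)$ of what any mechanism needs in the worst case. A new market with rising liquidity does more in the limit of vanishing error. For every finite set of full-support experiments that distinguish the outcomes, it pays asymptotically no more than an optimal central planner would spend, without knowing the experiments or their costs.

## 1 Introduction

Suppose you need to know which of a million possible faults has stopped a production line, and the official inquiry will take months. Many people could run some test at their own expense, but you do not know who they are, what tests they have, or what the tests cost. You could subsidize a prediction market and let them bet. How good will the answer be, and does it matter which market you run?

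In a *cost function based* market, a market maker sells securities on the outcomes at prices determined by the shares already sold. Chen and Vaughan (2010) showed that a market maker with bounded loss and stable prices is a no-regret algorithm for learning from expert advice, and that convex cost functions correspond to regularizers. They hoped this would help explain why a mechanism such as Hanson's (2003) Logarithmic Market Scoring Rule (LMSR) might be more accurate than another. A regret bound alone cannot do so, since it holds whether or not the trades are informative. When information is costly, the mechanism determines what traders bother to learn, and prices are generally not fully informative (Grossman and Stiglitz, 1980).

We study risk-neutral Bayesian traders who share a prior, trade once each, and buy signals that are independent given the outcome. Trading stops when no single experiment pays for itself. The question is whether some long, adaptive *sequence* of experiments, which no one trader can run, could still be cheap and valuable.

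In Section 4, we answer this question for every differentiable, strictly convex penalty function. Chen and Vaughan's stability condition bounds the price impact of a trade by the square of its *largest* component. We show that accuracy at a positive price is equivalent, up to universal constants, to a bound by the *mean* square of its components, under some distribution and conditionally on a likely event.

In Section 5, we find optimal markets for a uniform prior. An LMSR with subsidy $B$ leaves an analyst with budget $c$ an advantage of at most
$$\sqrt{\frac{\ln N}{2T}}+\frac{3\ln N}{T},\qquad T=B/c .$$
The first term is exactly the per-round regret bound of optimally tuned Weighted Majority (Cesa-Bianchi and Lugosi, 2006). For large $N$ and small advantage, no mechanism guarantees a better leading constant. The LMSR is nonetheless exponentially wasteful at driving the error probability to zero. For that task we construct a market with rising liquidity that asymptotically attains Chernoff's (1959) bound for centrally planned experimentation, provided signals have full support and distinguish the outcomes. The guarantees for fixed cost functions extend, in the limit, to all Nash equilibria among long-lived traders.

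In Section 6, we show that accuracy implies low regret but not conversely. A market with the same order of regret as the LMSR can need a subsidy of order $N$ where the LMSR needs order $\ln N$.

The closest work on markets is that of Galanis and Mikhalishchev (2024), who add costly signals to the model of Ostrovsky (2012) and characterize the securities for which information aggregates exactly. We instead compare cost functions at a given subsidy. Neyman et al. (2021) and Chen and Yu (2021) optimize scoring rules for a forecaster's incentive to acquire information. Schoenebeck et al. (2020) study the timeliness of information in markets, Chen and Waggoner (2017) study when signals are substitutes, and Dudík et al. (2017) decompose the forecast error of markets with risk-averse traders.

Our traders collectively run a greedy experimental design. The guarantees of Chen et al. (2015) and Gan et al. (2021) for such designs involve a parameter measuring how well the experiments separate outcomes. Theorems 1 and 2 involve none. We credit borrowed techniques where they are used. Sections 2 and 3 first set out the background and the model.

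## 2 Prediction Markets and No-Regret Learning

There are $N\ge2$ outcomes, and security $i$ pays one dollar if the true outcome $\theta$ is $i$. Write $u$ for the uniform distribution and $\mathbf 1_i$ for the $i$th vertex of the simplex $\Delta_N$.

A market is specified by a *penalty function* $\alpha:\Delta_N\to\mathbb R$. Throughout, $\alpha$ is continuous, strictly convex, and differentiable on the relative interior of each face. The cost function is
$$C(q)=\max_{x\in\Delta_N}\big(q\cdot x-\alpha(x)\big).$$
With $q$ shares outstanding, the price vector $p=\nabla C(q)$ is the maximizer, and a bundle $r$ costs
$$C(q+r)-C(q)=\max_{x\in\Delta_N}\big(r\cdot x-D(x,p)\big),\tag{1}$$
where $D(x,p)=\alpha(x)-\alpha(p)-q\cdot(x-p)$. The *slippage* of $r$ is this cost minus $r\cdot p$.

Equivalently (Chen and Vaughan, 2010, Theorem 3), a trader who moves the price from $p$ to $p'$ receives $s_\theta(p')-s_\theta(p)$, where $s_i(p)=\alpha(p)+\nabla\alpha(p)\cdot(\mathbf 1_i-p)$. We use this scoring rule form, restricted to a face, when traders rule outcomes out. We write $B$ for the market maker's worst-case loss. The LMSR has $\alpha=-bH$, where $H$ is the entropy, and $B=b\ln N$ when it opens at $u$.

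The associated learning algorithm treats each loss vector $\ell_t\in[0,1]^N$ as a trade $-\eta\ell_t$ and uses the prices as weights. The proof of Chen and Vaughan's Theorem 2 shows that
$$\text{regret}\le\frac1\eta\Big(B+\sum_{t=1}^T\text{slippage of trade }t\Big).\tag{2}$$
Their notion of $\phi$-stability bounds the slippage of $r$ by $\phi\|r\|_\infty^2/2$, which gives regret $\sqrt{2B\phi T}$.

## 3 Costly Information

### 3.1 Traders

A *technology* is a finite set of experiments. Experiment $e$ costs $c_e>0$ and returns a signal from a finite set, with law $P_i^e$ when $\theta=i$. All runs of all experiments are independent given $\theta$.

The market opens at the traders' common prior. Each trader arrives once, may run one experiment, and trades. She does best to move the price to her posterior, so the price is always the posterior given all signals so far. Her expected trading profit from experiment $e$ at price $p$ is
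$$V_e(p)=\mathbb E\,\alpha(p^z)-\alpha(p)=\mathbb E\,D(p^z,p),$$
where $p^z$ is the posterior after signal $z$.

We call $p$ a *rest point* if $V_e(p)\le c_e$ for all $e$. Every experiment is available to an unlimited supply of traders, so trading continues until a rest point is reached. This happens almost surely, since the expected number of experiments is at most $B/\min_ec_e$. We assume nothing about which profitable experiment is run next.

### 3.2 Measuring Accuracy

A *program* with budget $c$ chooses experiments adaptively and spends at most $c$ on every sequence of signals. A *decision problem* is a utility function $U(a,i)\in[0,1]$ of an action and an outcome. The *advantage* $\mathrm{Adv}_c(p)$ is the largest gain in expected utility, over all programs and decision problems, that someone with belief $p$ obtains by running the program before acting.

If the closing price always has advantage at most $\epsilon$, then acting on it is within $\epsilon$ of the best program with budget $c$, in every decision problem at once. This is because the analyst could simply ignore the price.

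The following is a form of Le Cam's (1964) randomization criterion. Here $\mathrm{TV}$ denotes total variation distance.

**Lemma 1.** *If a program's transcript has law $P_i$ under outcome $i$, its largest gain over all decision problems is $\min_Q\sum_ip_i\,\mathrm{TV}(P_i,Q)$.*

*Proof.* An uninformed decision maker can act on a fake transcript drawn from $Q$, which gives the upper bound. Conversely, let the actions be the transcripts $\omega$, and play the one observed. The best gain of this kind is $\max_U\min_Q\sum_{i,\omega}p_i(P_i(\omega)-Q(\omega))U(\omega,i)$. The minimax theorem lets us exchange the maximum and the minimum. ∎

### 3.3 Splitting a Program into Single Bets

The next lemma splits what a program learns into one bet per experiment, with total variance that does not grow with the number of bets. It adapts the total variance argument of Azar et al. (2013). We write $Pa$ for the mean of a function $a$ under $P$.

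**Lemma 2.** *Let $P$ and $Q$ be the transcript laws of a program when each experiment $e$ draws its signal from $P^e$ and $Q^e$ respectively. Let $e_t$ be the $t$th experiment. There are functions $a_t$ of the $t$th signal, depending on the earlier signals, with $|a_t|\le1$ and $Q^{e_t}a_t=0$, such that*
$$\bar d=\mathbb E_Q\sum_tP^{e_t}a_t\qquad\text{and}\qquad\bar v=\mathbb E_Q\sum_tQ^{e_t}(a_t^2)$$
*satisfy $\mathrm{TV}(P,Q)\le\bar d$ and $\bar v\le\frac14+\bar d$.*

The proof is in Appendix A.

## 4 Characterizing Accurate Markets

Fix a market, a budget $c$, and a price vector $p$ with positive entries. The market's *inaccuracy* $\mathcal E(p,c)$ is the supremum of $\mathrm{Adv}_c(p)$ over all technologies for which $p$ is a rest point. We will express it in terms of the cost function alone.

**Definition 1.** The market is *$(c,\epsilon)$-stable in mean square* at $p$ if there are a nonempty set $A$ of outcomes with $p(A)\ge1-\epsilon$ and a distribution $w$ on $A$ with the following property. For every $r\in\mathbb R^A$ with $\|r\|_\infty\le c/\epsilon$ and $\sum_{i\in A}p_ir_i=0$, the bundle that pays
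$$r_i-\frac{\epsilon^2}{c}\sum_{j\in A}w_jr_j^2\ \text{ if }i\in A,\qquad 0\ \text{ if }i\notin A$$
costs at most zero. Let $\mathcal S(p,c)$ be the infimum of the values $\epsilon\in(0,1]$ for which this holds.

The condition always holds for $\epsilon=1$, by taking $A$ to be a singleton. When $A$ contains every outcome, it says that slippage is at most $(\epsilon^2/c)\sum_jw_jr_j^2$. Substituted into (2), this gives a second-order regret bound in the style of Cesa-Bianchi et al. (2007). In general, the condition asks this only of bets that are called off outside $A$.

**Theorem 1.** *For every market as in Section 2, every positive price vector $p$, and every $c>0$,*
$$\tfrac1{256}\,\mathcal S(p,c)\le\mathcal E(p,c)\le9\,\mathcal S(p,c).$$

### 4.1 Stability Implies Accuracy

*Proof of the upper bound.* Let $A$ and $w$ witness $(c,\epsilon)$-stability, and let $p$ be a rest point. For $i\in A$, put
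$$\bar p_i=\frac{p_i}{p(A)},\qquad v_i=\frac{w_i+\bar p_i}2,\qquad\lambda_i=\frac{2\epsilon v_i}{p_i},$$
and let $Q^e=\sum_{i\in A}\bar p_iP_i^e$.

Take any functions $a_i(z)\in[-1,1]$ of the signal of $e$, and let $\bar a=\sum_i\bar p_ia_i$. A trader who sees $z$ can buy the bundle of Definition 1 with $r_i=\frac c{2\epsilon}(a_i(z)-\bar a(z))$. The amount deducted from $r_i$ is
$$\frac c4\sum_iw_i(a_i-\bar a)^2\le\frac c2\Big(\sum_iw_ia_i^2+\bar a^2\Big)\le c\sum_iv_ia_i^2 .$$
The bundle costs at most zero, and given $\theta\in A$ the signal has law $Q^e$. Hence
$$c_e\ge V_e(p)\ge\frac c{2\epsilon}\sum_{i\in A}p_i(P_i^e-Q^e)a_i-c\sum_{i\in A}v_iQ^e(a_i^2).$$
Define $k_i(e)=\max_{|a|\le1}\big[(P_i^e-Q^e)a-\lambda_iQ^e(a^2)\big]\ge0$. Optimizing each $a_i$ gives $\sum_{i\in A}p_ik_i(e)\le2\epsilon c_e/c$.

Now fix a program with budget $c$, and let $Q$ be its transcript law when signals are drawn from the $Q^e$. The numbers $K_i=\mathbb E_Q\sum_tk_i(e_t)$ satisfy $\sum_{i\in A}p_iK_i\le2\epsilon$. Lemma 2, applied to $P_i$ and $Q$, gives
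$$\bar d\le K_i+\lambda_i\bar v\le K_i+\lambda_i(\tfrac14+\bar d).$$
If $\lambda_i\le\frac12$, this implies $\mathrm{TV}(P_i,Q)\le2K_i+2\lambda_i$. If $\lambda_i>\frac12$, the same bound is trivial. Since $\sum_{i\in A}p_i\lambda_i=2\epsilon$ and $p(A)\ge1-\epsilon$, Lemma 1 bounds the gain by $4\epsilon+4\epsilon+\epsilon$. ∎

### 4.2 Accuracy Implies Stability

For the converse, we test the market with experiments that rarely produce news, so that a program observes Poisson counts. We then extract $A$ and $w$ by a minimax argument like the one in Pietsch's factorization theorem. We need one estimate, proved in Appendix B.

**Lemma 3.** *Let $\Pi$ and $\Pi'$ be the laws of finitely many independent Poisson variables with means $\mu_x$ and $\mu_x'$. Suppose that $|a_x|\le1$ and $a_x(\mu_x-\mu'_x)\ge0$ for all $x$, and that $\sum_xa_x^2\min(\mu_x,\mu'_x)\le1$. Then*
$$\mathrm{TV}(\Pi,\Pi')\ge\tfrac18\min\Big(1,\sum_xa_x(\mu_x-\mu'_x)\Big).$$

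*Proof of the lower bound.* Write $\mathcal E=\mathcal E(p,c)$. For $x\in\Delta_N$, let $\rho_i(x)=x_i/p_i$. Let $m(x)$ be a median of $\rho_i(x)$ for $i\sim p$, and let $y_i(x)=\rho_i(x)-m(x)$. A *plan* is a finitely supported function $\nu:\Delta_N\to[0,\infty)$ with $\sum_x\nu(x)D(x,p)<c$.

*Step 1: Plans reveal little.* Fix a plan $\nu$ and a small $\tau>0$. For each $x$ in its support, create an experiment that fires with probability $\tau\rho_i(x)$ under outcome $i$. Overall it fires with probability $\tau$, and the posterior is then $x$. Otherwise the posterior is $p+O(\tau)$. Since $\alpha$ is differentiable at $p$, the experiment has value $\tau D(x,p)+o(\tau)$. Set its cost to its value plus $\tau^2$, so that $p$ is a rest point.

For small $\tau$, running each experiment $\lfloor\nu(x)/\tau\rfloor$ times costs less than $c$. As $\tau\to0$, the law of the firing counts under outcome $i$ converges in total variation to $\Pi_i$, the product of Poisson laws with means $\nu(x)\rho_i(x)$. Lemma 1 and the triangle inequality give
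$$\sum_{i,j}p_ip_j\,\mathrm{TV}(\Pi_i,\Pi_j)\le2\mathcal E.\tag{3}$$

*Step 2: Most outcomes are close to the median.* Define
$$J_i=\max\Big\{\sum_x\nu(x)a_xy_i(x):\ |a_x|\le1,\ \sum_x\nu(x)m(x)a_x^2\le1\Big\}.$$
Take a maximizer with $a_xy_i(x)\ge0$ for all $x$, and with $a_x=0$ when $y_i(x)=0$. For an outcome $j$, keep the nonzero coordinates $a_x$ for which $y_i(x)y_j(x)\le0$, and set the others to zero. Let $X_j\in[0,J_i]$ be the objective value of the resulting vector.

On a kept coordinate, $m(x)$ lies between $\rho_i(x)$ and $\rho_j(x)$. There we have $\min(\rho_i,\rho_j)\le m$ and $a_x(\rho_i-\rho_j)\ge a_xy_i$. So Lemma 3 gives $\mathrm{TV}(\Pi_i,\Pi_j)\ge\frac18\min(1,X_j)$.

For $j\sim p$, each nonzero coordinate is kept with probability at least $\frac12$, so $\mathbb EX_j\ge J_i/2$. By concavity of $\min(1,\cdot)$ on $[0,J_i]$, we get $\mathbb E\min(1,X_j)\ge\frac12\min(1,J_i)$. Together with (3), this yields
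$$\sum_ip_i\min(1,J_i)\le32\,\mathcal E.\tag{4}$$

*Step 3: One certificate serves all plans.* Let
$$F_i(x;t,\lambda)=\max_{|a|\le1}\big(t\,a\,y_i(x)-\lambda\,m(x)a^2\big)\ge0 .$$
The point $a=0$ is strictly feasible in the definition of $J_i$, so Lagrange duality gives $J_i=\min_{\lambda\ge0}[\lambda+\sum_x\nu(x)F_i(x;1,\lambda)]$. For $t,\lambda\in[0,1]^N$, put
$$\mathcal L(t,\lambda;\nu)=\sum_ip_i\Big(1-t_i+\lambda_i+\sum_x\nu(x)F_i(x;t_i,\lambda_i)\Big).$$
If $J_i\ge1$, choose $t_i=\lambda_i=0$. Otherwise choose $t_i=1$ and the optimal multiplier $\lambda_i$, which is at most $J_i$. By (4), this shows $\min_{t,\lambda}\mathcal L\le32\mathcal E$ for each plan.

The function $\mathcal L$ is continuous and convex in $(t,\lambda)$ on a compact set, and affine in $\nu$ on a convex set. By the minimax theorem of Fan (1953), a single pair $(t,\lambda)$ satisfies $\mathcal L\le32\mathcal E$ for all plans.

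*Step 4: The certificate gives stability.* If $\mathcal E\ge1/256$, there is nothing to prove. Otherwise take any $\epsilon$ with $64\mathcal E<\epsilon\le\frac14$. The plan $\nu=0$ and the plans supported at a single point give
$$\sum_ip_i(1-t_i+\lambda_i)\le\frac\epsilon2,\qquad\sum_ip_iF_i(x;t_i,\lambda_i)\le\frac{\epsilon}{2c}D(x,p)\quad\text{for all }x.\tag{5}$$
Let $A=\{i:t_i\ge\frac12\}$. By the first inequality, $p(A)\ge1-\epsilon$, and there is a distribution $w$ on $A$ with $p_i\lambda_i\le\epsilon w_i/2$ for $i\in A$.

Take $r\in\mathbb R^A$ with $\|r\|_\infty\le c/\epsilon$ and $\sum_{A}p_ir_i=0$. For $i\in A$, bound $F_i$ from below by choosing $a=\epsilon r_i/(2ct_i)$, which satisfies $|a|\le\epsilon|r_i|/c\le1$. Since $\sum_Ap_ir_iy_i(x)=\sum_Ar_ix_i$, the second inequality in (5) becomes
$$\sum_{i\in A}r_ix_i-m(x)\frac{\epsilon^2}{c}\sum_{j\in A}w_jr_j^2\le D(x,p).$$
The outcomes in $A$ with $\rho_i(x)\ge m(x)$ have $p$-mass at least $\frac12-\epsilon\ge\frac14$, so $m(x)\le4x(A)$. Therefore
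$$\sum_{i\in A}x_i\Big(r_i-\frac{4\epsilon^2}{c}\sum_{j\in A}w_jr_j^2\Big)-D(x,p)\le0\quad\text{for all }x .$$
By (1), the market is $(c,2\epsilon)$-stable. Letting $\epsilon$ decrease to $64\mathcal E$ finishes the proof. ∎

## 5 Optimal Markets

From here on, the prior is uniform.

### 5.1 The LMSR Is Optimal in the Worst Case

The LMSR satisfies Definition 1 with $A$ the set of all outcomes, $w=p$, and $\epsilon=\sqrt{c/b}$, whenever $c\le b$. Its inaccuracy is thus $O(\sqrt{c/b})$. This order of magnitude can also be derived from the subadditivity of Hellinger distance (Jayram, 2009). To compare the LMSR with other mechanisms, we need the sharp constant.

**Theorem 2.** *For every technology, every rest point $p$ of the LMSR satisfies*
$$\mathrm{Adv}_c(p)\le\sqrt{\frac c{2b}}+\frac{3c}b .$$
*In particular, a worst-case loss of $(1+6\epsilon)^2\,c\ln N/(2\epsilon^2)$ suffices to guarantee advantage at most $\epsilon$.*

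*Proof.* Let $Q^e=\sum_ip_iP_i^e$. Then $V_e(p)=b\sum_ip_i\mathrm{KL}(P_i^e\|Q^e)\le c_e$. Suppose $|a|\le1$, $Q^ea=0$, and $0<\lambda<3$. The variational formula for relative entropy and Bernstein's moment bound give
$$\lambda P_i^ea\le\mathrm{KL}(P_i^e\|Q^e)+\ln Q^e\mathrm e^{\lambda a}\le\mathrm{KL}(P_i^e\|Q^e)+\frac{\lambda^2Q^e(a^2)}{2(1-\lambda/3)} .$$
Fix a program, apply Lemma 2 to each $P_i$ and $Q$, and let $d$ be the $p$-average of the resulting values $\bar d$. By Lemma 1, the program gains at most $d$. With $k=c/b$, we have
$$d\le\inf_{0<\lambda<3}\Big(\frac k\lambda+\frac{\lambda(\frac14+d)}{2(1-\lambda/3)}\Big)=\sqrt{2k(\tfrac14+d)}+\frac k3 .$$
Solving the quadratic gives $d\le\frac{4k}3+\sqrt{\frac k2+\frac{5k^2}3}\le\sqrt{k/2}+3k$. For the last claim, choose $b$ so that $\sqrt{k/2}=\epsilon/(1+6\epsilon)$. ∎

By a *procedure* we mean any randomized, adaptive way of running experiments and then making an announcement. It may know the technology and see all the signals. Any mechanism induces a procedure when its participants learn only through experiments. If they at least break even on average, its expected payout is at least the procedure's expected cost.

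**Theorem 3.** *Let $0<\epsilon<\frac17$, and let $N$ be sufficiently large in terms of $\epsilon$. There is a technology with the following property. If the posterior given a procedure's announcement almost surely has $\mathrm{Adv}_c\le\epsilon$, then the procedure has expected cost at least $(1-7\epsilon)\,c\ln N/(2\epsilon^2)$.*

*Proof.* Let $\gamma=2\epsilon/(1-2\epsilon)$. For each set $S$ of outcomes, include a noisy test of whether $\theta\in S$ that is correct with probability $(1+\gamma)/2$. For each $i$, include an exact test of whether $\theta=i$. Every test costs $c$.

By Lemma 1, these tests have gains of at least $\gamma\min(p(S),1-p(S))$ and $\min(p_i,1-p_i)$. If $\mathrm{Adv}_c(p)\le\epsilon$, each $p_i$ is therefore at most $\epsilon$ or at least $1-\epsilon$. If all were at most $\epsilon$, some $S$ would have $|p(S)-\frac12|\le\epsilon/2$, and its test would gain at least $\gamma(1-\epsilon)/2>\epsilon$. So the most likely outcome given the announcement is a guess that is correct with probability at least $1-\epsilon$.

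Let $T$ be the expected number of tests. We may assume $T\le\ln N/(2\epsilon^2)$. With $M=\lceil\ln N/(2\epsilon^3)\rceil$, the procedure runs more than $M$ tests with probability at most $\epsilon$.

Modify the procedure by answering every exact test "no" and allowing at most $M$ tests. List the outcomes that it tests exactly, along with its final guess if it makes one. The original and modified runs agree until $\theta$ is listed or the limit is reached. So $\theta$ is listed with probability at least $1-2\epsilon$. If the noisy tests instead returned fair coins, the list would be independent of $\theta$ and would contain it with probability at most $(M+1)/N$.

In both versions, stop the run when $\theta$ is listed. By the chain rule, the relative entropy between the two joint laws of $\theta$ and the stopped run is at most $\kappa T$, where the relative entropy of one test is
$$\kappa=\sum_{j\ge1}\frac{\gamma^{2j}}{2j(2j-1)}\le\frac{\gamma^2}{2(1-\gamma^2)}=\frac{2\epsilon^2}{1-4\epsilon}.$$
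Data processing gives $\kappa T\ge(1-2\epsilon)\ln\frac N{M+1}-\ln2$, which is at least $(1-3\epsilon)\ln N$ for large $N$. Finally, $(1-3\epsilon)(1-4\epsilon)\ge1-7\epsilon$. ∎

### 5.2 A Market That Matches a Central Planner

We now ask for optimality on each technology separately, when the goal is to name $\theta$ with error probability at most $\delta$. Call a technology *regular* if all signal probabilities are positive and every pair of outcomes is distinguished by some experiment. Chernoff's rate for outcome $i$ is
$$R_i=\min_v\max_e\frac1{c_e}\sum_{j\ne i}v_j\,\mathrm{KL}(P_i^e\|P_j^e)>0,$$
where $v$ ranges over distributions on the other outcomes. Let $\Lambda$ bound all the numbers $|\ln(P_i^e(z)/P_j^e(z))|$, and let $c_{\min}=\min_ec_e$. In this subsection, $N$ and the technology are fixed and $\delta\to0$.

Put $L=\ln(1/\delta)$, $\eta=L^{-1/2}<1$, and $\zeta=\eta\delta^\eta$. For liquidities $b_1,\dots,b_N\ge0$, define
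$$\Phi_i(p)=-\frac{p_i}\eta\ln\Big(\zeta+\sum_{j\ne i}(p_j/p_i)^\eta\Big),\qquad\alpha_{\vec b}=-\frac H\eta+\sum_ib_i\Phi_i .$$
Each $\Phi_i$ is the perspective of a convex function, and it extends continuously by zero at $p_i=0$. So $\alpha_{\vec b}$ is a valid penalty function.

The function $\Phi_i/p_i$ is the potential of Weighted Majority. Its experts are the rivals $j$ of outcome $i$, and their cumulative losses are the log odds $\ln(p_i/p_j)$. Traders are thus paid for evidence against the strongest rivals. Related ideas appear in the centralized algorithms of Naghshvar and Javidi (2013) and Degenne et al. (2019).

The **rising market** starts with $\vec b=0$ and pays each trader by the scoring rule of the current $\alpha_{\vec b}$. We assume that the market maker can tell when trading has come to rest. At that moment, let $i$ be the *favorite*, the outcome with the highest price. If $p_i\ge1-\delta$, the market closes. Otherwise $b_i$ increases by $\eta$, and trading resumes at the same price. These rules depend only on $N$ and $\delta$.

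**Theorem 4.** *Fix a regular technology, and let $\mathrm{OPT}=\frac LN\sum_i1/R_i$.*

1. *(Chernoff) Every procedure that names $\theta$ with error probability at most $\delta$ has expected cost at least $(1-o(1))\,\mathrm{OPT}$.*
2. *The rising market closes almost surely, its favorite is wrong with probability at most $\delta$, and its expected payout is at most $(1+o(1))\,\mathrm{OPT}$.*
3. *Fix all $b_i$ at a constant $b>\max_i1/R_i$. The resulting market has worst-case loss $(b+o(1))\ln(1/\delta)$, and for small $\delta$ all its rest points satisfy $\max_ip_i\ge1-\delta$. An LMSR needs worst-case loss $\Omega(1/\delta)$ to reach error probability $\delta$.*

*Proof.* For part 1, the error probability under each outcome is at most $N\delta$. For $j\ne i$, the chain rule and data processing give
$$\mathbb E\Big[\sum_t\mathrm{KL}(P_i^{e_t}\|P_j^{e_t})\ \Big|\ \theta=i\Big]\ge(1-N\delta)\ln\frac1{N\delta}-\ln2 .$$
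Averaging over $j$ with the minimizing $v$ shows that the expected cost under outcome $i$ is at least $(1-o(1))L/R_i$.

The other parts rest on the following claim, which holds uniformly in $p$ and $\vec b$.

*Claim. If $p$ is a rest point of $\alpha_{\vec b}$ whose favorite $i$ has $p_i<1-\delta$, then $b_i\le(1+o(1))/R_i$.*

Every term of $\alpha_{\vec b}$ is convex and so contributes a nonnegative amount to $V_e(p)$. The entropy term contributes $I_e(p)/\eta$, where $I_e(p)$ is the mutual information between $\theta$ and the signal. Thus $I_e(p)\le\eta c_e$ for all $e$. The function $\sum_eI_e$ is continuous and vanishes only at the vertices, so $p_i=1-o(1)$.

Let $v_0$ and $(v_j)_{j\ne i}$ be the probabilities proportional to $\zeta$ and $(p_j/p_i)^\eta$. Since $\sum_{j\ne i}(p_j/p_i)^\eta\ge(1-p_i)^\eta>\delta^\eta$, we have $v_0\le\eta$. Write $\ell_j(z)=\ln(P_i^e(z)/P_j^e(z))$. Bayes' rule and Hoeffding's lemma give
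$$\begin{aligned}\mathbb E\,\Phi_i(p^z)-\Phi_i(p)&=-\frac{p_i}\eta\sum_zP_i^e(z)\ln\Big(v_0+\sum_{j\ne i}v_j\mathrm e^{-\eta\ell_j(z)}\Big)\\&\ge p_i\Big(\sum_{j\ne i}v_j\mathrm{KL}(P_i^e\|P_j^e)-\frac{\eta\Lambda^2}2\Big).\end{aligned}$$
For some $e$, the last sum is at least $(1-\eta)R_ic_e$. For this experiment, $V_e(p)\le c_e$ implies
$$b_ip_i\Big((1-\eta)R_i-\frac{\eta\Lambda^2}{2c_{\min}}\Big)\le1,$$
which proves the claim.

For part 2, the claim shows that $b_i$ never exceeds a number $\bar b_i=(1+o(1))/R_i$. Hence there are boundedly many phases of constant $\vec b$, and each ends almost surely. The closing price is the posterior, so the error probability is at most $\delta$.

Payments within a phase telescope, and their expectation is the expected increase in $\alpha_{\vec b}(p)$. Each $\Phi_i(p)$ is a bounded submartingale, so replacing $b_i$ by $\bar b_i$ can only raise this expectation. The total expected payout is therefore at most
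$$\frac{\ln N}\eta+\sum_i\bar b_i\big(\mathbb E\,\Phi_i(p_{\mathrm{close}})-\Phi_i(u)\big).$$
We have $\Phi_i(p)\le\frac{p_i}\eta\ln\frac1\zeta=(1+o(1))p_iL$ and $\Phi_i(u)\ge-\frac{\ln N}{\eta N}=-o(L)$. The closing price has mean $u$, so the payout is at most $(1+o(1))\,\mathrm{OPT}$.

For part 3, the statement about rest points follows from the claim. By symmetry, the worst-case loss is $\alpha_{\vec b}(\mathbf 1_1)-\alpha_{\vec b}(u)=(b+o(1))L$.

In an LMSR with parameter $b'$, every $i$ satisfies $V_e(p)\le b'\sum_jp_j\mathrm{KL}(P_j^e\|P_i^e)\le b'\Lambda(1-p_i)$. So nobody experiments once some $1-p_i$ is below $c_{\min}/(b'\Lambda)$. One signal multiplies $1-p_i$ by at least $\mathrm e^{-\Lambda}$. The closing error is thus at least $\min\{\frac12,\mathrm e^{-\Lambda}c_{\min}/(b'\Lambda)\}$, which forces $b'=\Omega(1/\delta)$. ∎

### 5.3 Long-Lived Traders

Traders who return to the market can bluff or conceal what they know. With a fixed cost function, the market still approaches rest.

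Consider $n$ traders, each with a menu of experiments, whose menus together cover the technology. In each period, a uniformly random trader may privately run one experiment from her menu. She then publicly moves the share vector within a finite grid that contains the opening vector. Her payoff is the lower limit of her expected cumulative net profit, discounted by $\beta\in(0,1]$. For $\beta<1$, a Nash equilibrium exists (Fudenberg and Levine, 1983).

Let $G(\mu,q)=\alpha(\mu)+C(q)-\mu\cdot q\ge0$ measure mispricing. For the LMSR, it is $b\,\mathrm{KL}(\mu\|\nabla C(q))$. The grid has *mesh* $\xi$ if every belief $\mu$ has a grid point $q$ with $G(\mu,q)\le\xi$. By compactness, such grids exist for every $\xi>0$. Let $g(\mu)=\max_e(V_e(\mu)-c_e)_+$, and let $\mu_t$ and $q_t$ be the public posterior and the share vector after $t$ periods.

**Theorem 5.** *In every Nash equilibrium, $Z_t=\mathbb E[G(\mu_t,q_t)+g(\mu_t)/n]$ satisfies $\limsup_tZ_t\le\xi$. If $\beta<1$, then $\sum_{t\ge0}(Z_t-\xi)_+\le B/(1-\beta)$.*

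The proof, in Appendix C, is a quantitative form of Ostrovsky's (2012) deviation argument.

The martingale $\mu_t$ has a limit $\mu_\infty$, and the theorem gives $\mathbb Eg(\mu_\infty)\le n\xi$. The function $g$ is continuous and vanishes exactly at the rest points. So as $\xi\to0$, the distance from $\mu_\infty$ to the rest points tends to zero in probability, uniformly over equilibria. Both $\mathrm{Adv}_c$ and the largest coordinate are continuous in the belief. The guarantees for rest points in Theorems 2 and 4(3) therefore hold for $\mu_\infty$ in expectation, up to an error that vanishes with the mesh.

## 6 Example: The Quadratic Rule and the $p$-Norm Algorithm

We return to traders who trade once, and compare accuracy with ordinary regret. One direction always holds.

**Proposition 1.** *If every rest point of every technology has $\mathrm{Adv}_c\le\epsilon$, then the market's learning algorithm with $\eta=c/(2\epsilon)$ has regret at most $2\epsilon B/c+5\epsilon T$.*

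*Proof.* Suppose a trade $r\in[-\eta,0]^N$ moves the price from $p$ to $p'$ with $\|p'-p\|_1=10\epsilon$. At the midpoint of $p$ and $p'$, consider the experiment whose posterior is $p$ or $p'$ with equal probability. The subgradient inequalities at $p$ and $p'$ bound its value by $r\cdot(p'-p)/4\le5c/8$. So at cost $c$, the midpoint is a rest point.

The signal laws are at average total variation distance $\|p'-p\|_1/4$ from their mixture. This is at most twice the minimum in Lemma 1, so the advantage is at least $10\epsilon/8$, a contradiction. By continuity, every such trade has $\|p'-p\|_1<10\epsilon$. Its slippage is at most $r\cdot(p'-p)\le5\epsilon\eta$, and (2) applies. ∎

To see that the converse fails, let $N\ge3$ and $1<\sigma\le2$, and take
$$\alpha(p)=B\,\frac{\|p-u\|_\sigma^2}{\|\mathbf 1_1-u\|_\sigma^2}.$$
This market has worst-case loss $B$. For $\sigma=2$, it is the quadratic market scoring rule.

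For $\sigma=1+1/\ln N$, it is a $p$-norm learning algorithm. The function $\frac12\|\cdot\|_\sigma^2$ is $(\sigma-1)$-strongly convex in $\|\cdot\|_\sigma$ (Ball et al., 1994), and $\|\cdot\|_1\le\mathrm e\|\cdot\|_\sigma$. Hence $D(x,p)\ge B\|x-p\|_1^2/(4\mathrm e^2\ln N)$. By (1) and (2), the regret with optimal $\eta$ is at most $2\mathrm e\sqrt{T\ln N}$, the same order as for the LMSR.

Yet for every $\sigma$, these markets are inaccurate. Suppose that one is $(c,\epsilon)$-stable at $u$ with $\epsilon<\frac12$. Choose distinct $i,j\in A$ with $w_i+w_j\le2/|A|$, and let $r=t(\mathbf 1_i-\mathbf 1_j)$ for a small $t>0$. We have $D(x,u)\le4B\|x-u\|_1^2$. Taking $x=u+r/(16B)$ in (1) shows that the bundle of Definition 1 costs at least
$$\frac{t^2}{16B}-\frac{2\epsilon^2t^2}{cN}.$$
Thus $\epsilon^2\ge cN/(32B)$, and Theorem 1 gives
$$\mathcal E(u,c)=\Omega\big(\min\{1,\sqrt{cN/B}\}\big).$$
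For $\sigma=2$ this is tight, since slippage is at most $\frac N{4B}\sum_iu_ir_i^2$. So for small $\epsilon$, both markets need a subsidy of $\Omega(cN/\epsilon^2)$, while the LMSR needs $O(c\ln N/\epsilon^2)$.

The failure is easy to picture. Let an experiment produce a tip naming one outcome, with the true outcome twice as likely as any other. Its value at $u$ is $B/(N+1)^2$, so if it costs $B/N^2$, the price never moves. But $O(N\ln N)$ tips identify $\theta$ with probability $1-1/N$. By Theorem 2, an LMSR with the same subsidy closes with the right favorite with probability $1-O(\ln N/\sqrt N)$.

## 7 Discussion

In this model, the correspondence between markets and learning does explain accuracy, once ordinary stability is replaced by stability in mean square. Mean squares add up along a sequence of bets, so a market whose slippage they control lets many small traders share the profit from a long research program.

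Conditional independence is essential. If the outcome is the parity of two independent fair bits held by different traders, neither bit has any value alone, and every market rests at its opening price. Our markets are also complete, and we have not addressed the cost of computing prices when $N$ is exponentially large.

The rising market relies on traders who trade once, since long-lived traders might wait for liquidity to increase. Whether a mechanism that does not know the technology can attain Chernoff's bound in every equilibrium among such traders remains open.

## References

- M. G. Azar, R. Munos, and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.
- K. Ball, E. Carlen, and E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Inventiones Mathematicae*, 1994.
- N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
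- N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.
- Yiling Chen and J. W. Vaughan. A new understanding of prediction markets via no-regret learning. arXiv:1003.0034, 2010.
- Yiling Chen and B. Waggoner. Informational substitutes. arXiv:1703.08636, 2017.
- Yiling Chen and F.-Y. Yu. Optimal scoring rule design under partial knowledge. arXiv:2107.07420, 2021.
- Yuxin Chen, S. H. Hassani, A. Karbasi, and A. Krause. Sequential information maximization: When is greedy near-optimal? *COLT*, 2015.
- H. Chernoff. Sequential design of experiments. *Annals of Mathematical Statistics*, 1959.
- R. Degenne, W. Koolen, and P. Ménard. Non-asymptotic pure exploration by solving games. *NeurIPS*, 2019.
- M. Dudík, S. Lahaie, R. Rogers, and J. W. Vaughan. A decomposition of forecast error in prediction markets. arXiv:1702.07810, 2017.
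- K. Fan. Minimax theorems. *PNAS*, 1953.
- D. Fudenberg and D. Levine. Subgame-perfect equilibria of finite- and infinite-horizon games. *Journal of Economic Theory*, 1983.
- S. Galanis and S. Mikhalishchev. Information aggregation with costly information acquisition. arXiv:2406.07186, 2024.
- K. Gan, S. Jia, and A. Li. Greedy approximation algorithms for active sequential hypothesis testing. arXiv:2103.04250, 2021.
- S. Grossman and J. Stiglitz. On the impossibility of informationally efficient markets. *American Economic Review*, 1980.
- R. Hanson. Combinatorial information market design. *Information Systems Frontiers*, 2003.
- T. S. Jayram. Hellinger strikes back: A note on the multi-party information complexity of AND. *APPROX-RANDOM*, 2009.
- L. Le Cam. Sufficiency and approximate sufficiency. *Annals of Mathematical Statistics*, 1964.
- M. Naghshvar and T. Javidi. Active sequential hypothesis testing. *Annals of Statistics*, 2013.
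- E. Neyman, G. Noarov, and S. M. Weinberg. Binary scoring rules that incentivize precision. *EC*, 2021.
- M. Ostrovsky. Information aggregation in dynamic markets with strategic traders. *Econometrica*, 2012.
- G. Schoenebeck, C. Yu, and F.-Y. Yu. Timely information from prediction markets. arXiv:2011.03645, 2020.

## A Proof of Lemma 2

Pad the program with empty steps so that it always has length $n$. Choose an event $E$ with $P(E)-Q(E)=\mathrm{TV}(P,Q)$. For any history of $t$ signals, let $h_t$ be the probability of $E$ when the remaining signals are drawn from the laws $P^e$. Then $h_0=P(E)$, $h_n$ is the indicator of $E$, and $h_{t-1}=P^{e_t}h_t$.

Let $g_t=Q^{e_t}h_t$ and $a_t=\pm(h_t-g_t)$, with the sign chosen so that $P^{e_t}a_t=|h_{t-1}-g_t|$. Then $|a_t|\le1$, $Q^{e_t}a_t=0$, and
$$\mathrm{TV}(P,Q)=h_0-\mathbb E_Qh_n=\mathbb E_Q\sum_t(h_{t-1}-g_t)\le\bar d .$$
The function $h\mapsto(h-\frac12)^2$ is $1$-Lipschitz on $[0,1]$, so
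$$Q^{e_t}(h_t-\tfrac12)^2=Q^{e_t}(a_t^2)+(g_t-\tfrac12)^2\ge Q^{e_t}(a_t^2)+(h_{t-1}-\tfrac12)^2-P^{e_t}a_t .$$
Taking expectations under $Q$ and summing over $t$ gives $\frac14\ge\bar v-\bar d$. ∎

## B Proof of Lemma 3

By scaling $a$ down, we may assume that $X=\sum_xa_x(\mu_x-\mu_x')\le1$. Let $n_x$ denote the counts and let $\iota=\sqrt{-1}$. Let $\chi$ and $\chi'$ be the means of $\exp(\iota\sum_xa_xn_x)$ under $\Pi$ and $\Pi'$. Then $\chi=\exp\sum_x\mu_x(\mathrm e^{\iota a_x}-1)$, and similarly for $\chi'$.

Since $\mu_x'\le\min(\mu_x,\mu'_x)+|\mu_x-\mu'_x|$, we have
$$|\chi'|\ge\exp\Big(-\frac12\sum_x\mu'_xa_x^2\Big)\ge\mathrm e^{-(1+X)/2}\ge\mathrm e^{-1}.$$
The ratio $\chi/\chi'$ has argument $\psi=\sum_x(\mu_x-\mu'_x)\sin a_x$, which lies in $[X\sin1,X]$. Its distance from $1$ is therefore at least $\sin\psi\ge X\sin^21$. It follows that
$$2\,\mathrm{TV}(\Pi,\Pi')\ge|\chi-\chi'|\ge\mathrm e^{-1}X\sin^21\ge X/4 .\qquad∎$$

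## C Proof of Theorem 5

Let $U_k$ be trader $k$'s equilibrium payoff, and let $U_k(t)$ be her expected discounted net profit through period $t$. She can follow her strategy through period $t$ and then withdraw, so $U_k\ge U_k(t)$ for all $t\ge0$. Thus $U_k(t)$ converges to $U_k\ge0$. This limit is finite even when $\beta=1$, because then $\sum_kU_k(t)\le B$.

She can also act once more before withdrawing. If selected in period $t+1$, she runs the experiment in her menu that is most profitable at $\mu_t$, if any is profitable. She then moves to the best grid point given the public history and the new signal.

Moving from $q$ to $q'$ at belief $\mu$ earns $G(\mu,q)-G(\mu,q')$ in expectation, and $\mathbb EG(\mu^z,q)=G(\mu,q)+V_e(\mu)$. So this deviation earns at least $\frac1n\mathbb E[G(\mu_t,q_t)+g_k(\mu_t)-\xi]$ in period $t+1$, where $g_k$ is defined like $g$ but using only her menu. Since $\sum_kg_k\ge g$, summing over traders gives
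$$W_t:=\beta^{-(t+1)}\sum_k\big(U_k-U_k(t)\big)\ge(Z_t-\xi)_+ .$$
If $\beta=1$, then $W_t\to0$, as required.

If $\beta<1$, let $M_t\le B$ be the market maker's expected undiscounted loss after $t$ periods. This sequence is bounded, and $M_0=0$. Dropping the costs of experiments gives
$$W_t\le\sum_{j\ge0}\beta^j(M_{t+j+1}-M_{t+j}).$$
For $t=0$, the right side equals $(\beta^{-1}-1)\sum_j\beta^jM_j$. Since $W_0\ge0$, we get $\sum_j\beta^jM_j\ge0$. Consequently, for every $T$,
$$\sum_{t<T}W_t\le\sum_{j\ge0}\beta^j(M_{T+j}-M_j)\le\frac B{1-\beta}.$$
This proves the second claim, and with it the first. ∎
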